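# A Short Convergence Proof for a Corrected Bush–Mosteller Scheme in Diagonally Concave Power Control Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou, Chang and Copeland stated that a Bush–Mosteller learning scheme converges almost surely to equilibrium in diagonally concave power control games with interference constraints. Their theorem needs repair. Its printed hypotheses contradict each other, and once that misprint is removed, the conclusion fails for the printed algorithm. We correct the algorithm and give a short proof of the full conclusion, for strategies and multipliers. We assume time-invariant conditional means, bounded variances, feasible constraints, a common effective step size and square-summable learning steps, as the original argument does. The remaining conditions on the parameters are a subset of the original ones. Instead of following the curve of regularized equilibria, the proof compares the iterates with a point moving on one line segment. It needs no estimate of the increments of that curve and no description of its limit.**

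***Index Terms*—Cognitive Radio, Power Control, Bush–Mosteller Learning, Nash Equilibrium, Tikhonov Regularization, Almost Sure Convergence.**

## I. Introduction

Cognitive radio (CR) users compete for transmission rate while keeping their total interference below limits set by the primary users (PUs). A CR user often observes only its own rate and the interference that the PUs report. For this setting, Zhou, Chang and Copeland [1] proposed a Bush–Mosteller scheme driven by a regularized Lagrange function. Their main result [1, Theorem 5] asserts that, in a diagonally concave game, the distance from the strategies and multipliers to the current regularized equilibrium tends to zero almost surely.

The difficulty is that this equilibrium moves. It depends on a regularization parameter $\delta$ and on a lower bound $\varepsilon$ for the action probabilities, and both tend to zero. The proof in [1] uses an estimate of its increments in terms of those of $\varepsilon$, $\delta$ and $\varepsilon/\delta$ [1, Lemma 4]. The proof of that estimate is omitted there.

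We avoid the estimate. Take a cluster point $z_0$ of the regularized equilibria and one regularized equilibrium $z_1$ near it, with parameter $\theta$. Averaging the variational inequalities of these two points shows that

$$y=z_0+(\delta/\theta)(z_1-z_0)$$

can replace the regularized equilibrium, up to a small error, for every $\delta\le\theta$. As $\delta$ decreases, $y$ travels once along a segment, so its increments are summable whatever the schedule.

We do not prove convergence of the algorithm exactly as printed, because that statement is false. The printed normalization adds a drift toward the uniform strategy that dominates the payoffs (Proposition 1). Theorem 1 concerns the algorithm with this drift removed, a projection added, and the weights of diagonal concavity applied to the payoffs. Its hypotheses include three conditions that the proof in [1] uses but its statement does not clearly impose (Remark 1). It covers all the exponents of [1, Corollary 1]. Diagonal concavity is a hypothesis, as in [1, Theorem 5], and we make no claim about the learning rate of [1, Theorem 6].

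Section II reviews earlier proofs, and Section III describes the game. Section IV proves the segment inequality. Section V gives the algorithm, Section VI states the convergence theorem, and Section VII concludes. The Appendix completes the proof and gives the counterexamples.

## II. Related Works

The normalization in [1] comes from Poznyak and Najim [2], who also studied Bush–Mosteller learning with regularized multipliers in constrained repeated games [3]. Our counterexamples concern only the formulas of [1]. Diagonal concavity and the associated weights are due to Rosen [4].

Iteration with a vanishing regularization goes back to Bakushinskii and Polyak [5] and Bruck [6]. Koshal, Nedić and Shanbhag [7] treated the stochastic case. The usual proof shows that the curve of regularized solutions is bounded, identifies its limit, and bounds its increments. A concise recent instance, for a fixed feasible set, is that of Tatarenko and Hacker [8]. With step size $\alpha_t$, it requires $|\delta_{t-1}-\delta_t|/(\alpha_t\delta_t^2)\to0$.

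The closest result with payoff feedback and varying strategy sets is that of Tatarenko and Kamgarpour [9]. In our notation, its conditions include $\varepsilon^t/\delta_t\to0$ and $\sum_t|\delta_{t-1}-\delta_t|^2/(\alpha_t\delta_t^3)<\infty$. These two conditions and the one from [8] all fail for the schedule recommended in [1], where $\varepsilon^t/\delta_t$ is constant and $\alpha_t\delta_t\asymp1/(t\ln t)$. Those proofs therefore do not replace the sharper estimate used in [1].

In continuous time, Cominetti, Peypouquet and Sorin [10] proved convergence for any vanishing, nonintegrable regularization of bounded variation. The observation that the regularization need not vary slowly thus precedes this paper. Garrido, Pérez-Aros and Staudigl [11] treat stochastic differential inclusions by comparison with a deterministic trajectory. Kim and Alacaoglu [12] use a deterministic comparison sequence to obtain residual rates for a particular schedule.

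Our proof is simpler than that of [1], and than the arguments based on the curve, in three respects: 1) the only preliminary facts about regularized equilibria are that they are bounded and that their cluster points are equilibria; 2) one inequality controls both the iterates and their target, including when $\varepsilon^t/\delta_t$ does not vanish; 3) probability enters only through convergence of $L^2$-bounded martingales.

Several ingredients are classical. Lemma 1 adapts Browder's argument [13], the use of monotonicity in Lemma 2 follows Minty [14], and pathwise analysis on time windows follows Kushner and Clark [15]. We have not seen the segment comparison in earlier work.

## III. Repeated Constrained Power Control Game

### A. System Model

There are $N$ CR users and $M\ge1$ PUs. User $k$ has $N_k\ge2$ power levels, and $n=\max_kN_k$. At stage $t$, given the history $H_{t-1}$, the users independently draw actions $i_k^t$ from their mixed strategies $p_k^t$. User $k$ observes its utility $u_k^t$ and the interference vector $\eta^t\in\mathbb R^M$. The interference limits form a vector $C$.

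Norms are Euclidean and vector inequalities are componentwise. We write $e_i$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. The letter $c$ denotes constants whose value may change.

**Assumption 1:** Given $H_{t-1}$ and the actions $(i_1,\dots,i_N)$, the means of $u_k^t$ and $\eta^t$ are $\bar u_k(i_1,\dots,i_N)$ and $q+\sum_kB_ke_{i_k}$, for fixed functions $\bar u_k$, matrices $B_k$ and a vector $q$.

The additive form of the interference is that of [1, Definition 2]. The expected utility $U_k(p)$ is the multilinear extension of $\bar u_k$. The expected interference is $Q(p)=q+Bp$, where $B=(B_1,\dots,B_N)$.

**Assumption 2:** The corresponding conditional variances are bounded by a constant.

**Assumption 3:** Some mixed profile is feasible, that is, satisfies $Q(p)\le C$.

### B. Nash Equilibrium and Diagonal Concavity

A feasible profile is a *Nash equilibrium* if no user gains by a unilateral change that preserves feasibility.

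**Definition 1:** The game is *diagonally concave* with weights $r_k>0$ if $g(p)=(r_k\nabla_{p_k}U_k(p))_k$ satisfies $\langle g(p)-g(p'),p-p'\rangle\le0$ for all mixed profiles $p,p'$.

Assumptions 1–3 and diagonal concavity are in force from now on. The equilibrium need not be unique.

## IV. Properties of the Regularized Equilibrium

### A. Lagrange Multipliers and Regularization

Call $\varepsilon\in\mathbb R^N$ a *floor* if $0\le\varepsilon_k\le1/N_k$ for all $k$. Let $S_\varepsilon$ be the set of mixed profiles with $p_k(i)\ge\varepsilon_k$ for all $k,i$, and let $Z_\varepsilon=S_\varepsilon\times\mathbb R_+^M$. For $z=(p,\lambda)\in Z_0$, put

$$F(z)=\big(B^{T}\lambda-g(p),\ C-Q(p)\big).$$

This map is continuous, and $\|F(z)\|\le c(1+\|z\|)$. It is monotone, meaning $\langle F(z)-F(z'),z-z'\rangle\ge0$, because the terms containing $B$ cancel.

At a *regularized equilibrium* $z^*\in Z_\varepsilon$, the function

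$$r_kU_k(p)-\langle\lambda,Q(p)-C\rangle-\tfrac\delta2\big(\|p_k\|^2-\|\lambda\|^2\big)$$

is maximal in $p_k$ and minimal in $\lambda$, for each $k$. This is [1, (34)] for the utilities $r_kU_k$. Equivalently,

$$\langle F(z^*)+\delta z^*,\,z-z^*\rangle\ge0\qquad\text{for all }z\in Z_\varepsilon.\tag{1}$$

We use two standard facts [16, Corollary 2.2.5 and Theorem 2.3.3]. The variational inequality of a continuous map on a nonempty closed convex subset of Euclidean space has a solution if the set is compact. It has exactly one solution if the map is strongly monotone. Thus (1) defines a unique point $z^*(\varepsilon,\delta)$ when $\delta>0$.

Call a solution of (1) with $\varepsilon=0$ and $\delta=0$ an *equilibrium pair*. By linear programming duality, $p$ belongs to such a pair exactly when it maximizes $\langle g(p),\cdot\rangle$ over the polytope of feasible profiles. Such a $p$ exists by the first fact. It is a Nash equilibrium because $U_k$ is linear in $p_k$.

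To pass between floors, define for $x=(p,\lambda)\in Z_0$ the linear map

$$J_x\varepsilon=\big((\varepsilon_k(\mathbf 1-N_kp_k))_k,\ 0\big).$$

Its operator norm is at most $n$, since $\|\mathbf 1-N_kp_k\|\le N_k$. For every floor $\varepsilon$, the map $x\mapsto x+J_x\varepsilon$ sends $Z_0$ onto $Z_\varepsilon$.

**Lemma 1:** For every $V>0$ there is $R$ such that $\|z^*(\varepsilon,\delta)\|\le R$ for all $\delta>0$ and all floors with $\|\varepsilon\|\le V\delta$. Every limit of such points as $\delta\to0$ is an equilibrium pair.

*Proof:* Let $\bar z$ be an equilibrium pair and $z=z^*(\varepsilon,\delta)$. Monotonicity gives $\langle F(z),\bar z-z\rangle\le0$. Testing (1) at $\bar z+J_{\bar z}\varepsilon$ therefore gives

$$\delta\langle z,\,z-\bar z-J_{\bar z}\varepsilon\rangle\le\langle F(z),J_{\bar z}\varepsilon\rangle\le c(1+\|z\|)\,nV\delta .$$

Floors are bounded, so $\|z\|^2\le c(1+\|z\|)$, which proves the first claim. For the second, test (1) at $x+J_x\varepsilon$ for a fixed $x\in Z_0$ and pass to the limit. ■

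### B. Comparison with a Segment

Given $V$ and $R$ as in Lemma 1, put $K=2n\max\{\|F(z)\|:z\in Z_0,\ \|z\|\le R\}$.

**Lemma 2:** Let $v\in\mathbb R_+^N$ with $\|v\|\le V$, and let $\rho>0$. There are vectors $z_0,w$ and a number $\theta>0$ with the following property. If $0<\delta\le\theta$ and $0\le\varepsilon\le\delta v$, then $y=z_0+\delta w$ lies in $Z_\varepsilon$, has norm at most $R$, and satisfies

$$2\langle F(z)+\delta z,\,z-y\rangle\ge\delta\big(\|z-y\|^2-\rho-K\|v-\varepsilon/\delta\|\big)\quad\text{for all }z\in Z_\varepsilon.\tag{2}$$

In particular,

$$\|z^*(\varepsilon,\delta)-y\|^2\le\rho+K\|v-\varepsilon/\delta\|.\tag{3}$$

*Proof:* By Lemma 1, $z^*(\theta v,\theta)$ tends to an equilibrium pair $z_0$ along some sequence $\theta\to0$. Put $G_0=F(z_0)$. Fix $\theta$ in this sequence so small that $z_1=z^*(\theta v,\theta)$ and $G_1=F(z_1)+\theta z_1$ satisfy

$$R\|z_1-z_0\|+nV\|G_1-G_0\|\le\rho/2.\tag{4}$$

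Let $w=(z_1-z_0)/\theta$ and $\mu=\delta/\theta$. Then $y=(1-\mu)z_0+\mu z_1$ lies in $Z_{\delta v}\subseteq Z_\varepsilon$, and $\|y\|\le R$.

Write $z=x+J\varepsilon$, with $x\in Z_0$ and $J=J_x$. Use monotonicity, and then test the inequality for $z_0$ at $x$ and the inequality for $z_1$ at $x+\theta Jv$:

$$\begin{aligned}
\langle F(z),z-z_0\rangle&\ge\langle G_0,z-z_0\rangle\ge\langle G_0,J\varepsilon\rangle,\\
\langle F(z)+\theta z_1,z-z_1\rangle&\ge\langle G_1,z-z_1\rangle\ge\langle G_1,J(\varepsilon-\theta v)\rangle.
\end{aligned}$$

Add these with weights $1-\mu$ and $\mu$. Since $0\le\mu\varepsilon\le\delta v$, we obtain

$$\begin{aligned}
\langle F(z),z-y\rangle+\delta\langle z_1,z-z_1\rangle
&\ge\langle G_0,J(\varepsilon-\delta v)\rangle+\langle G_1-G_0,J(\mu\varepsilon-\delta v)\rangle\\
&\ge-\delta\big(\tfrac K2\|v-\varepsilon/\delta\|+nV\|G_1-G_0\|\big).
\end{aligned}\tag{5}$$

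Also,

$$\begin{aligned}
2\langle z,z-y\rangle-2\langle z_1,z-z_1\rangle&=\|z-y\|^2+\|z-z_1\|^2+\|z_1\|^2-\|y\|^2\\
&\ge\|z-y\|^2-2R\|z_1-z_0\|.
\end{aligned}\tag{6}$$

Twice (5) plus $\delta$ times (6) gives (2), by (4). At $z=z^*(\varepsilon,\delta)$ the left side of (2) is nonpositive by (1), which gives (3). ■

## V. Reinforcement Learning Algorithm

### A. The Corrected Bush–Mosteller Scheme

Fix positive deterministic sequences $\gamma_k^t$, $\delta_t\downarrow0$, $\lambda_t^+\uparrow\infty$ and $\varepsilon_k^t\downarrow0$, with $\varepsilon_k^t<1/N_k$. Writing $\tau=\varepsilon_k^{t+1}$, the coefficients of [1, (45)] are

$$\tilde a_k^t=\frac{\tau(1-\tau)}{2(1+(N_k-2)\tau)},\qquad a_k^t=\frac{\tilde a_k^t}{\sigma_k+\sigma_k'\lambda_t^++\delta_t},\qquad b_k^t=\tau-\tilde a_k^t,$$

where $\sigma_k,\sigma_k'$ are positive constants. They satisfy

$$0<b_k^t\le\varepsilon_k^t,\qquad 0<a_k^t(1+\lambda_t^+)\le c\,\varepsilon_k^t.\tag{7}$$

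The multiplier step $\alpha_t$, called $\gamma_\lambda^t$ in [1], is tied to the learning steps by

$$\alpha_t=\gamma_k^ta_k^tN_k/(N_k-1)\qquad\text{for every }k.\tag{8}$$

**Algorithm 1.** Start from $p^1\in S_{\varepsilon^1}$ and $\lambda^1\in[0,\lambda_1^+]^M$. Write $z^t=(p^t,\lambda^t)$.

*Step 1:* User $k$ plays $i=i_k^t$ and computes

$$\tilde u_k^t=r_ku_k^t-\delta_tp_k^t(i)-\langle\lambda^t,\eta^t\rangle,\qquad \zeta_k^t=\frac{b_k^t-a_k^t\tilde u_k^t}{p_k^t(i)}.\tag{9}$$

*Step 2:* Form the increment $d^t=(d_1^t,\dots,d_N^t,d_\lambda^t)$, where

$$d_k^t=\gamma_k^t\Big[e_i-p_k^t+\zeta_k^t\,\frac{\mathbf 1-N_ke_i}{N_k-1}\Big],\qquad d_\lambda^t=-\alpha_t(\delta_t\lambda^t-\eta^t+C).$$

*Step 3:* Let $z^{t+1}$ be the Euclidean projection of $z^t+d^t$ onto $S_{\varepsilon^{t+1}}\times[0,\lambda_{t+1}^+]^M$, and return to Step 1.

The projection acts on each user separately. Algorithm 1 differs from that of [1] in three places.

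1) The response printed in [1, (44)] is $1-(b_k^t+a_k^t\tilde u_k^t)/p_k^t(i)$. Our response gives the mean increment claimed in [1, (60)].
2) The strategies are projected, as they are in the complete-information procedure [1, (38)].
3) User $k$ multiplies its utility by $r_k$, and so must know this weight. When the weights are equal, we take $r_k=1$ and nothing changes.

### B. Mean Increment and Noise

Put $\xi^t=d^t-E[d^t\mid H_{t-1}]$.

**Lemma 3:** Almost surely, for all $t$ and all $y\in Z_0$,

$$\langle d^t-\xi^t,\,z^t-y\rangle=-\alpha_t\langle F(z^t)+\delta_tz^t,\,z^t-y\rangle.\tag{10}$$

If $\sum_t(\gamma_k^t)^2<\infty$ for every $k$, then $\alpha_t\to0$ and the following series converge almost surely:

$$\sum_t\|d^t\|^2,\qquad\sum_t\xi^t,\qquad\sum_t\delta_t\xi^t,\qquad\sum_t\langle\xi^t,z^t\rangle.\tag{11}$$

*Proof:* Let $\phi_i=E[\tilde u_k^t\mid H_{t-1},i_k^t=i]$. By Assumption 1 and independence of the actions, $\phi$ equals the $k$th block of $-F(z^t)-\delta_tz^t$ plus a multiple of $\mathbf 1$. The term $e_i-p_k^t$ has conditional mean zero, so by (8),

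$$E[d_k^t\mid H_{t-1}]=\gamma_k^t\sum_i(b_k^t-a_k^t\phi_i)\frac{\mathbf 1-N_ke_i}{N_k-1}=\alpha_t\Big(\phi-\frac{\sum_i\phi_i}{N_k}\mathbf 1\Big).\tag{12}$$

Multiples of $\mathbf 1$ are orthogonal to differences of probability vectors. Together with $E[\eta^t\mid H_{t-1}]=Q(p^t)$, this proves (10).

Put $\Gamma_t=\max_k\gamma_k^t$ and $A_t=1+\|u^t\|+\|\eta^t\|$. Assumptions 1 and 2 give $EA_t^2\le c$. By (7) and (8), $|\zeta_k^t|\le cA_t$ and $\alpha_t(1+\lambda_t^+)\le c\Gamma_t$. Hence $\alpha_t\to0$ and $\|d^t\|\le c\Gamma_tA_t$.

The multiplier block of $\xi^t$ is $\alpha_t(\eta^t-Q(p^t))$, so its inner product with $\lambda^t$ is also at most $c\Gamma_tA_t$ in absolute value. Since $p^t$ is bounded, $d^t$, $\xi^t$ and $\langle\xi^t,z^t\rangle$ have second moments at most $c\Gamma_t^2$. The first series in (11) thus has finite expectation. The other three are $L^2$-bounded martingales and converge almost surely. ■

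## VI. Convergence Analysis

### A. Convergence of the Corrected Scheme

**Theorem 1:** Let the game be diagonally concave and satisfy Assumptions 1–3. Run Algorithm 1 with the parameters of Section V-A, including (8). Suppose that:

- $\sum_t\alpha_t\delta_t=\infty$, and $\sum_t(\gamma_k^t)^2<\infty$ for every $k$;
- the vectors $v^t=\varepsilon^t/\delta_t$ are bounded, and

$$\sum_t\frac{\|v^{t+1}-v^t\|^2}{\alpha_t\delta_t}<\infty.\tag{13}$$

Then, almost surely,

$$\|z^t-z^*(\varepsilon^t,\delta_t)\|\to0,\tag{14}$$

and every cluster point of $p^t$ is a Nash equilibrium. If $v^t$ converges, then $z^t$ converges almost surely to a deterministic equilibrium pair.

*Proof:* See Appendix A. ■

**Remark 1:** Statement (14) is the conclusion of [1, Theorem 5], for the utilities $r_kU_k$. Divergence of $\sum\alpha_t\delta_t$ and boundedness of $v^t$ are assumed there. Condition (13) is one part of [1, (53)]. The parts concerning the increments of $\varepsilon^t$ and $\delta_t$ are not needed.

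Three of our hypotheses come from the argument of [1] rather than its printed statement.

1) The step in (8) is common to all users, as in [1, (49), (62)], although [1, (52)] carries an index $k$.
2) The steps $\gamma_k^t$ are square summable, as in [1, (56)], although [1, (53)] displays only the squares of the smaller multiplier steps.
3) The conditional means are time invariant, as the identities [1, (48), (50)] require. Assumption 1 of [1] asks only that their time averages converge. In particular, we do not cover general fading with memory.

Appendix C shows that the weaker printed versions of 2) and 3) are insufficient.

**Corollary 1:** For the game and algorithm of Theorem 1, let

$$\gamma_k^t\asymp t^{-\hat\gamma},\qquad\varepsilon_k^t=\varepsilon_k^0t^{-\hat\varepsilon},\qquad\delta_t=\delta_0t^{-\hat\delta},\qquad\lambda_t^+=\lambda_0^++t^{\hat\lambda}\ln t,$$

subject to (8). Suppose that $2\hat\gamma>1$, $\hat\varepsilon\ge\hat\delta>0$, $\hat\lambda\ge0$ and $\hat\gamma+\hat\varepsilon+\hat\delta+\hat\lambda\le1$. Then $z^t$ converges almost surely to an equilibrium pair.

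*Proof:* For large $t$ we have $\alpha_t\delta_t\ge c/(t\ln t)$ with $c>0$, and $v^t$ converges. The terms of (13) vanish if $\hat\varepsilon=\hat\delta$. Otherwise they are $O(t^{-1-2(\hat\varepsilon-\hat\delta)}\ln t)$. ■

### B. Failure of the Printed Scheme

The series [1, (53)] is assumed to converge. Its last term in $\varphi^t$, however, is at least $2\lambda_1^+\delta_t\sum_k\gamma_{\lambda,k}^t$, and the sum of these quantities is assumed to diverge. The printed theorem is therefore vacuous. That term appears to be a cross term that has lost its factor $\beta_t$.

Repairing this misprint is not enough. The printed response equals $\zeta_k^t+1-2b_k^t/p_k^t(i)$. The last summand does not affect the mean increment, but the constant $1$ adds

$$-\gamma_k^t\frac{N_k}{N_k-1}\Big(p_k^t-\frac{\mathbf 1}{N_k}\Big)\tag{15}$$

to (12). This term is missing from [1, (60)], and its coefficient is of larger order than $\alpha_t$.

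**Proposition 1:** There is a noiseless power control game with one user and two power levels, together with a choice of parameters, such that:

- all hypotheses of [1, Theorem 5] hold once the offending term is deleted or multiplied by $\beta_t$;
- the regularized equilibrium strategies tend to $(0,1)$;
- the printed algorithm converges to $(1/2,1/2)$ with probability at least $0.89$.

*Proof:* See Appendix B. ■

## VII. Conclusion

The scheme printed in [1] can fail to learn the equilibrium even with one user. The corrected scheme has the asserted almost sure convergence in diagonally concave games, under Assumptions 1–3 and the parameter conditions of Theorem 1. The proof rests on one average of two variational inequalities, which makes a study of the curve of regularized equilibria unnecessary. It uses compactness and gives no learning rate.

## VIII. Appendix

### A. Proof of Theorem 1

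We use an elementary fact. Suppose that $0\le h_t\le1$, $c\ge0$, and $x_{t+1}\le(1-h_t)x_t+h_tc+\chi_t$ for $s\le t<T$. Then

$$x_T\le|x_s|\exp\Big(-\sum_{t=s}^{T-1}h_t\Big)+c+\max_{s\le m<T}\sum_{t=m}^{T-1}\chi_t.\tag{16}$$

Indeed, unrolling the recursion gives stage $t$ the weight $\omega_t=\prod_{j=t+1}^{T-1}(1-h_j)$, and $\sum\omega_th_t\le1$. The weights increase to $\omega_{T-1}=1$, so $\sum\omega_t\chi_t$ is a convex combination of the sums in (16).

Fix an outcome for which (10) holds and the series (11) converge. The rest of the proof is deterministic. Put $h_t=\alpha_t\delta_t$ and $V=\sqrt N(1+\sup_t\|v^t\|)$, and take $R$ and $K$ from Section IV.

*1) The recursion.* Given $v$ and $\rho$, take $z_0,w,\theta$ from Lemma 2 and set

$$y^t=z_0+\delta_tw,\qquad D_t=\|z^t-y^t\|^2,\qquad\Delta_t=\delta_t-\delta_{t+1}\ge0.$$

Let $s$ be so large that $\delta_t\le\theta$, $h_t\le1$ and $\lambda_t^+\ge R$ for $t\ge s$. Suppose that $v^t\le v$ for $s\le t\le T$.

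For $s\le t<T$, the point $y^{t+1}$ lies in the set onto which Step 3 projects, so the projection does not increase the distance to it. By (10) and (2),

$$\begin{aligned}
D_{t+1}&\le\|z^t-y^t+d^t+\Delta_tw\|^2\\
&\le(1-h_t)D_t+h_t\big(\rho+K\|v-v^t\|\big)+\chi_t+\Delta_t\|w\|(1+D_t),
\end{aligned}$$

where $\chi_t=2\langle\xi^t,z^t-z_0-\delta_tw\rangle+\|d^t+\Delta_tw\|^2$.

We have $\sum_{t\ge s}\Delta_t=\delta_s$, and $\sum\chi_t$ converges by (11). Hence (16) gives

$$D_T\le D_s\exp\Big(-\sum_{t=s}^{T-1}h_t\Big)+\rho+K\max_{s\le t\le T}\|v-v^t\|+\kappa_s\Big(1+\max_{s\le t<T}D_t\Big),\tag{17}$$

where $\kappa_s=\delta_s\|w\|+\sup_{s\le m\le m'}\big|\sum_{t=m}^{m'}\chi_t\big|$ tends to zero as $s\to\infty$.

*2) Boundedness.* Take $v=(\sup_t\|v^t\|)\mathbf 1$ and $\rho=1$, and fix a large $s$ with $\kappa_s\le1/2$. For every $T>s$, (17) gives

$$D_T\le D_s+2+KV+\tfrac12\max_{s\le t<T}D_t.$$

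By induction, $D_T\le2(D_s+2+KV)$. Thus $R'=R+\sup_t\|z^t\|$ is finite. For every choice of $v$ and $\rho$, it follows that $D_t\le R'^2$ for all large $t$.

*3) Convergence.* Since $v^t$ is bounded, it suffices to prove (14) along any sequence of times $T\to\infty$ on which $v^T$ has a limit $\bar v$. Fix $\rho\in(0,1)$ and take $v=\bar v+\rho\mathbf 1$.

For large $T$, let $s=s(T)$ be the largest index with $\sum_{t=s}^{T-1}h_t\ge1/\rho$. Since $\sum h_t=\infty$, we have $s\to\infty$, and this sum is eventually at most $1+1/\rho$. By the Cauchy–Schwarz inequality and (13),

$$\max_{s\le t\le T}\|v^t-v^T\|^2\le\Big(1+\frac1\rho\Big)\sum_{t\ge s}\frac{\|v^{t+1}-v^t\|^2}{h_t}\longrightarrow0.$$

So $v^t\le v$ throughout $[s,T]$ when $T$ is large. Now (17) and (3) give

$$\limsup_T\|z^T-y^T\|^2\le R'^2\exp(-1/\rho)+(1+K\sqrt N)\rho,$$

$$\limsup_T\|z^*(\varepsilon^T,\delta_T)-y^T\|^2\le(1+K\sqrt N)\rho.\tag{18}$$

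The constants $R'$ and $K$ do not depend on $\rho$. The triangle inequality and $\rho\to0$ prove (14).

By (14) and Lemma 1, the cluster points of the bounded sequence $z^t$ are equilibrium pairs. Hence those of $p^t$ are Nash equilibria.

If $v^t$ converges, (18) holds along all times. Since $y^T\to z_0$, the cluster points of the bounded deterministic sequence $z^*(\varepsilon^t,\delta_t)$ then lie in a ball of arbitrarily small radius. That sequence therefore converges, and $z^t$ has the same limit. ■

### B. Proof of Proposition 1

Take $N=M=1$, powers $\mathsf P\in\{1,3\}$, utility $\log_2(1+\mathsf P)$, interference $\mathsf P$ and limit $C=4$. The game is diagonally concave with $r_1=1$, because $g$ is constant. Choose $\sigma_1=2$, $\sigma_1'=3$, $p^1=(1/2,1/2)$, $\lambda^1=1/4$, and

$$\gamma^t=t^{-2/3}/100,\qquad\varepsilon^t=\delta_t=t^{-1/6}/8,\qquad\lambda_t^+=1+\ln t.\tag{19}$$

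These are the exponents recommended in [1]. Here $\alpha_t\asymp t^{-5/6}/\ln t$, and the quantity $\beta_t$ of [1, (37)] is $O(t^{-7/6})$. The repaired series conditions therefore hold. The constraint is slack and $\delta_t<1$, so the regularized equilibrium has multiplier $0$ and strategy $(\varepsilon^t,1-\varepsilon^t)$.

Run the printed algorithm and put $x_t=p^t(2)-1/2$. While $|x_t|\le1/4$, we have $|a^t\tilde u^t|\le\tilde a^t\le\varepsilon^{t+1}/2$. The printed response then lies in $[0,1]$, and $|x_{t+1}-x_t|\le\gamma^t$. By (12) and (15),

$$x_{t+1}=(1-2\gamma^t)x_t+2\gamma^tf_t+m_t,\qquad|f_t|\le\varepsilon^t/2\le1/16,$$

where $m_t$ is a martingale difference of variance at most $(\gamma^t)^2$. Set $m_t=0$ from the first time that $|x_t|>1/4$.

Since $\sum(\gamma^t)^2\le4\cdot10^{-4}$, the Kolmogorov–Doob maximal inequality shows that all partial sums of $m_t$ lie in $(-1/16,1/16)$ with probability at least $1-256\cdot4\cdot10^{-4}>0.89$. On this event, (16) applied to $\pm x_t$ gives $|x_T|\le1/16+1/8<1/4$ up to and including the exit time. So there is no exit.

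Finally, $\sum m_t$ converges almost surely and $f_t\to0$. Applying (16) from arbitrarily late times $s$ gives $x_t\to0$ almost surely on this event. ■

### C. Reasons for the Other Changes

The following examples are not used in the proof of Theorem 1. Examples 2)–4) are abstract matrix games.

*1) Projection.* In the game of Appendix B, $\lambda^t\le1/4$ for all $t$. The mean increment (12) of $p^t(2)$ is thus at least $\alpha_t(1-2\lambda^t-\delta_t)/2\ge3\alpha_t/16$. These bounds have infinite sum. No scheme can therefore have this mean increment and stay in the simplex without a correction such as Step 3.

*2) Weights.* Take two users with two actions each, and put $X=p_1(2)-1/2$ and $Y=p_2(2)-1/2$. Let $U_1=XY$, $U_2=-2XY$ and $Q-C=X+2Y$. This game is diagonally concave with weights $(2,1)$. For the unweighted Lagrange functions, $X=Y=\lambda=0$ is a regularized equilibrium. For small $\delta$ and a small common floor $\varepsilon$, so is

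$$X=-m,\qquad Y=\frac{m+\delta\lambda}2,\qquad\lambda=\frac{(2-\delta)m}{2+\delta^2},\qquad\text{where }m=\tfrac12-\varepsilon.$$

Indeed, the derivatives in $Y$ and $\lambda$ vanish, and user 1 has derivative $Y-\lambda+2\delta m<0$ at its lower bound. Without the weights, the target in (14) need not be unique.

For the last two examples, take one user with two actions, zero utility, zero interference, $C=1$ and $\lambda^1=0$. Run Algorithm 1 and put $x_t=p^t(2)-1/2$. The regularized equilibrium has $x=0$.

*3) Square summability.* Let $\gamma^t=t^{-1/4}/8$, $\varepsilon^t=\delta_t=t^{-1/3}/8$ and $\lambda_t^+=1+\ln t$. Then $\sum\alpha_t^2<\infty$, and every hypothesis of Theorem 1 holds except $\sum(\gamma^t)^2<\infty$. For large $t$ and $|x_t|\le1/4$, the projection is inactive, the mean increment is $-\alpha_t\delta_tx_t$, and $|x_{t+1}-x_t|\ge\gamma^t/5$. Hence

$$E[x_{t+1}^2-x_t^2\mid H_{t-1}]\ge(\gamma^t)^2/25-\alpha_t\delta_t/8\ge(\gamma^t)^2/50.$$

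Since $x_t$ is bounded and these lower bounds have infinite sum, it almost surely leaves $[-1/4,1/4]$ after every time. Thus (14) fails.

*4) Time invariance.* Use the schedule (19), but let action 2 pay $\delta_t/2$ at stage $t$. The time averages of the payoffs still tend to zero. The mean increment of $x_t$ before projection is now $\alpha_t\delta_t(1/4-x_t)$, and the noise series still converges almost surely. If $x_t\to0$, the projection would eventually be inactive and the mean increments would have infinite sum, a contradiction. Convergence of the time averages alone is therefore insufficient.
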